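# Finite beta mixtures for belief net responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior distribution of a query in a Bayesian network is sometimes a finite mixture of beta distributions, so that exact error bars are available. This paper determines, for every network, every query and every Dirichlet prior with integer weights, whether this happens for all complete samples. It happens exactly when the query satisfies a graphical condition, called nesting, and certain differences of prior weights are nonnegative integers. The second requirement is automatic for integer BDe weights, and the mixture is generated by a system of Pólya urns. The same criterion is proved for arbitrary real weights for a class of queries that includes naive Bayes classification and the setting of Kleiter's mixture conjecture.

**Keywords:** Bayesian network, BDe prior, beta mixture, Dirichlet distribution, Pólya urn, query response.

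## 1 Introduction

A query to a Bayesian network is a rational function of the network parameters, and it inherits a posterior distribution from them. Suppose, for example, that two independent conditions $A$ and $B$ can each produce a symptom $C$, so that the structure is $\{A\to C\leftarrow B\}$. Two natural queries are

$$q_{b|ac}=\frac{\theta_b\theta_{c|ab}}{\sum_{b'}\theta_{b'}\theta_{c|ab'}},\qquad q_c=\sum_{a,b}\theta_a\theta_b\theta_{c|ab}.$$

Neither is a parameter of an equivalent network, yet they behave quite differently. Under a BDe prior with integer weights, the first is a finite mixture of betas whatever sample is observed. We shall see that no Dirichlet prior with integer weights achieves this for the second.

Kleiter and Kardinal (1995) and Kleiter (1996) obtained finite beta mixtures for two-variable networks when certain differences $\Delta$ of Dirichlet weights are nonnegative integers. They conjectured an extension to negative integers. Hooper (2008) showed that, under a BDe prior, a query is beta if it is a parameter of an equivalent structure. He argued against the conjecture by determining when a product of independent beta and gamma variables is a finite gamma mixture. Other work approximates the query distribution or computes its variance (Van Allen et al., 2008; Hooper et al., 2009; Hougen et al., 2022; Nakamura et al., 2026). We know of no earlier criterion for finite mixtures in general networks.

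Such a criterion is given here. The difficulty is necessity. Finite beta mixtures are dense among distributions on $[0,1]$, and the number of components may grow with the sample. They therefore cannot be excluded by comparing a few moments or by passing to a limit.

Section 2 sets up notation, and Section 3 gives the mixture formula and the criterion. Section 4 returns to the claims of Kleiter and Hooper. Sections 5 and 6 prove necessity.

## 2 Notation and assumptions

All variables have finite domains with at least two values. Write $\mathrm{pa}(V)$ for the parents of $V$, and $\mathrm{fa}(V)=\mathrm{pa}(V)\cup\{V\}$ for its family. Fix a topological order. The probability table of $V$ has a *row* for each value of $\mathrm{pa}(V)$. A row has an *entry* $z$, with parameter $\theta_z$, for each value of $V$.

A *configuration* $x$ assigns values to all variables. It uses one entry of each table, and its probability $p_x$ is the product of these entries. A *prefix* assigns values to an initial segment of the order. Its probability is also a product of entries, and it is a sum of some of the $p_x$. Let $\mathcal A$ be the algebra of polynomials in the $p_x$.

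Let $H\ne\emptyset$ and $E$ be disjoint sets of variables, with given values $h$ and $e$. A configuration has *type 1* if it agrees with $e$ and $h$. It has *type 0* if it agrees with $e$ but not with $h$. Let $P_1$ and $P_0$ be the total probabilities of these types, and put $P_e=P_0+P_1$. The query is $q=P_1/P_e$.

**Dirichlet prior.** The rows are independent, with joint density $\pi\propto\prod\theta_z^{\alpha_z-1}$, where all $\alpha_z>0$. Expectation is denoted by $\mathcal E$. A complete case $x$ multiplies the density by $p_x$, and so adds one to the weight of each entry it uses. The prior is BDe (Heckerman et al., 1995) if there are positive BDe weights $\alpha_x$ such that $\alpha_z$ is the sum of $\alpha_x$ over the configurations using $z$.

**Mixture property.** A query and prior have the *mixture property* if, for every complete sample, including the empty one, the posterior of $q$ is a finite mixture of beta distributions. The components may depend on the sample in any way. Every posterior inherits the property.

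Let $\mathcal B$ be the linear span of the functions $u^a(1-u)^b$ on $(0,1)$, with $a,b$ real. By linearity, the mixture property provides for each $R\in\mathcal A$ a function $f_R\in\mathcal B$ with

$$\mathcal E\{R\,g(q)\}=\int_0^1 g(u)f_R(u)\,du\quad\text{for all bounded measurable } g.\tag{1}$$

**Relevant variables.** Consider the subgraph on $H\cup E$ and their ancestors. Link two of its non-evidence variables if they lie in a common family of this subgraph. Let $K$ consist of $H$ and all variables joined to $H$ by chains of links. The *relevant* variables are those in $K$ together with their children in $E$ (compare Shachter, 1998). List them in order as $V_1,\dots,V_m$.

Tables outside the subgraph sum to one. The other irrelevant tables involve no variable of $K$, and they contribute the same factor to $P_1$ and $P_e$. Hence

$$q=\sum_{x_K:\,x_H=h}\ \prod_{i=1}^m\theta_{V_i|\mathrm{pa}(V_i)}\Big/\sum_{x_K}\ \prod_{i=1}^m\theta_{V_i|\mathrm{pa}(V_i)},\tag{2}$$

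where the entries are evaluated at $(x_K,e)$.

Let $S_i$ consist of those variables in $K\cap\{V_1,\dots,V_i\}$ that belong to $H$ or are parents of some $V_j$ with $j>i$. The definition gives the following facts.

- $S_0=\emptyset$, $S_m=H$, and $S_{i+1}\subseteq S_i\cup\{V_{i+1}\}$.
- $\mathrm{pa}(V_{i+1})\cap K\subseteq S_i$, and $V_i\in S_i$ whenever $V_i\in K$.

Moreover $S_i\neq\emptyset$ for $i\ge1$. Indeed $V_1\in K$, and a chain of links from $V_1$ to $H$ either stays among $V_1,\dots,V_i$ or leaves them through the family of a later variable.

**Sequential and nested queries.** The query is *sequential* if, for some topological order,

$$S_i\subseteq\mathrm{pa}(V_{i+1}),\qquad 1\le i<m.\tag{3}$$

We then use such an order. The query is *nested* if in addition

$$\mathrm{fa}(V_i)\cap E\subseteq\mathrm{pa}(V_{i+1}),\qquad 1\le i<m.\tag{4}$$

In a nested query, a variable of $K$ remains a parent for as long as it is needed, and evidence parents may be added but never dropped. In particular $V_1\to\cdots\to V_m$, so nesting can be checked in any topological order.

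**Gaps.** For a sequential query, (2) describes a random walk. Its *states* at level $i$ are the values $y$ of $S_i$, and it starts at the single state of level 0, the *root*. The state $h$ at level $m$ is *sink* 1. A state at level $i$ is merged into *sink* 0 if it disagrees with $h$ and none of $V_{i+1},\dots,V_m$ is in $E$. All other states are *open*.

By (3), the open states $y$ at level $i$ select distinct rows $(y,e)$ of the table of $V_{i+1}$. Each entry $z$ of such a row is an *arrow* out of $y$, taken with probability $\theta_z$. It leads to a third sink $*$ if it contradicts $e$. Otherwise it leads to the resulting value of $S_{i+1}$. Let $w_y$ be the probability that the walk visits the state or sink $y$. Then (2) reads $q=w_1/(w_0+w_1)$.

Let $\mathrm{in}(y)$ and $\mathrm{out}(y)$ be the total Dirichlet weights of the arrows into and out of $y$. Put $a_k=\mathrm{in}(k)$ for the sinks. The *gap* at an open state other than the root is

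$$\Delta_y=\mathrm{in}(y)-\mathrm{out}(y).$$

This is minus the divergence used in the theory of random walks in Dirichlet environments (Sabot and Tournier, 2017).

## 3 Query distributions under nested structures

We begin with a vector form of the gamma mixture formula in Hooper (2008). Here $\mathrm{Gam}(\alpha)$ denotes the gamma distribution with shape $\alpha$ and unit scale.

**Lemma 1.** Let $\theta\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_k)$ and $\gamma\sim\mathrm{Gam}(d+\sum\alpha_j)$ be independent, where $d$ is a nonnegative integer. Let $N_1,\dots,N_k$ be the counts in $d$ draws from a Pólya urn with initial weights $\alpha_j$. Then $\gamma\theta$ is distributed as a vector whose components, given the counts, are independent $\mathrm{Gam}(\alpha_j+N_j)$.

*Proof.* The density of $\gamma\theta$ is proportional to $(\sum v_j)^d\prod v_j^{\alpha_j-1}e^{-v_j}$. Expand the first factor. The resulting mixing weights are proportional to $\prod\Gamma(\alpha_j+N_j)/N_j!$, as are the urn probabilities. ∎

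**Theorem 1.** Suppose that the query is sequential and its gaps are nonnegative integers. Place $\Delta_y$ walkers at each open state $y$ other than the root. Process the open states in order of level. At each state, the walkers present leave one at a time. Each chooses an arrow $z$ with probability proportional to $\alpha_z$ plus the number of walkers that have already used $z$. If $J_k$ walkers end in sink $k$, then

$$q\sim\sum_{j,l}P(J_1=j,\,J_0=l)\ \mathrm{Beta}(a_1+j,\ a_0+l).\tag{5}$$

*Proof.* Put an independent $\mathrm{Gam}(\mathrm{out}(\text{root}))$ mass at the root. Let each open state divide its mass among its arrows in the proportions $\theta_z$. Let $N_z$ be the number of walkers using $z$.

We claim that at each stage the masses on the arrows from processed states to unprocessed states or sinks have a mixture distribution: given the walkers' choices so far, they are independent $\mathrm{Gam}(\alpha_z+N_z)$. Lemma 1 with $d=0$ gives this after the root. If it holds before $y$ is processed, then in each component the mass entering $y$ is $\mathrm{Gam}(\mathrm{out}(y)+d)$, where $d$ is the number of walkers now at $y$. Lemma 1 gives the next stage.

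At the end, the masses in sinks 1 and 0 are conditionally independent gamma variables with shapes $a_1+J_1$ and $a_0+J_0$. The query is the first mass divided by their sum. ∎

The main result is a converse.

**Theorem 2.** Assume either that

- (a) the prior weights are integers, the network and query being arbitrary; or that
- (b) the query is sequential, the prior weights being arbitrary positive numbers.

Then the mixture property holds if and only if the query is nested and all prior gaps are nonnegative integers. In that case every posterior of $q$ is given by (5).

*Proof of sufficiency.* Let the query be nested, and let $y$ be open at level $i\ge1$. A case that raises $\mathrm{out}(y)$ agrees with $y$, and agrees with $e$ on $\mathrm{pa}(V_{i+1})\cap E$. By (4) it agrees with $e$ on $\mathrm{fa}(V_i)\cap E$. It therefore uses an arrow into $y$. So each case adds 0 or 1 to each gap, and Theorem 1 applies to every posterior. ∎

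Necessity under (b) is proved in Section 5. Section 6 shows that under (a) the mixture property forces the query to be sequential, which reduces (a) to (b).

**Corollary.** For any network and query, the following are equivalent.

1. The query is nested.
2. The mixture property holds for every prior with integer BDe weights.
3. The mixture property holds for some Dirichlet prior with integer weights.

*Proof.* A prior with integer BDe weights is a sum of complete cases. For a nested query its gaps are therefore nonnegative integers, by the preceding proof. Now apply Theorem 2. ∎

With integer weights, (5) has a polynomial density with rational coefficients, so posterior probabilities of intervals can be evaluated exactly.

A failure of the mixture property cannot be confined to small samples. Each posterior is a finite mixture of the posteriors obtained by adding one case. Thus if $q$ is not a finite beta mixture for some sample, the same is true for samples of every larger size.

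**Example 1.** In $\{A\to C\leftarrow B\}$ the queries $q_{b|ac}$ and $q_{c|a}$ are nested, with $V_1=B$ and $V_2=C$. Take binary variables and all eight BDe weights equal to 1. Both gaps equal 2. With $v=u(1-u)$, formula (5) gives the respective densities

$$\tfrac23(1+2v+5v^2)\qquad\text{and}\qquad\tfrac{14}3\,v\,(1+v+2v^2).$$

The queries $q_c$ and $q_{b|c}$ are not nested. No integer prior gives them the mixture property.

## 4 Discussion of the claims in Kleiter (1996) and Hooper (2008)

We follow Hooper's account of Kleiter's Theorems 6 and 7.

**Example 2.** For $\{A\to B\}$ the query $q_{a|b}$ is nested. Its gaps are Hooper's quantities $\Delta_a=\alpha_a-\sum_b\alpha_{b|a}$. By Theorem 2(b), it has the mixture property if and only if every $\Delta_a$ is a nonnegative integer. This confirms that the conjectured extension to negative integers is false.

Hooper writes the query as $\zeta_a/\sum\zeta_{a'}$, where $\zeta_a=\gamma_a\theta_{b|a}$ and the $\gamma_a\sim\mathrm{Gam}(\alpha_a)$ are independent. His Theorem 3 determines when $\zeta_a$ is a finite gamma mixture. He then asserts that a beta mixture for the query requires a gamma mixture for each $\zeta_a$. For a single posterior, this last step can fail.

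Let $A$ be ternary with weights $(2,\tfrac34,\tfrac54)$. Let $B$ be binary with row weights $(1,1)$, $(\tfrac14,\tfrac14)$ and $(\tfrac34,\tfrac34)$. The gaps are $0$, $\tfrac14$ and $-\tfrac14$. A product of independent $\mathrm{Gam}(r+\tfrac12)$ and $\mathrm{Beta}(r,r)$ variables has Laplace transform

$${}_2F_1(r,r+\tfrac12;2r;-t)=(1+t)^{-1/2}\left(\frac{1+\sqrt{1+t}}2\right)^{1-2r}$$

(Abramowitz and Stegun, 1964, 15.1.14). Multiplying the cases $r=\tfrac14$ and $r=\tfrac34$ shows that $\zeta_2+\zeta_3\sim\mathrm{Gam}(1)$. Also $\zeta_1\sim\mathrm{Gam}(1)$, so $q_{a_1|b}$ is exactly uniform. Roozegar (2015) gives related identities for randomly weighted averages. Theorem 2 shows that this coincidence does not survive all further sampling.

**Example 3.** The class probability in a naive Bayes network with at least two observed features is sequential but violates (4). Hence *no* Dirichlet prior makes it a finite beta mixture for all samples. This strengthens the counter-example to Kleiter's Theorem 6, which concerned BDe priors. The same conclusion holds for $q_{c|a}$ in $\{A\to B\to C\}$.

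Particular samples may still give mixtures. In $\{B\leftarrow A\to C\leftarrow D\}$ the query $q_{a|bcd}$ is sequential but not nested. With integer BDe weights, Theorem 1 applies whenever the marginal posterior weights satisfy $\alpha_{a'b}\ge\alpha_{a'd}$ for all $a'$.

**Example 4.** Under the uniform prior all $\alpha_z=1$. If a nested query has $m\ge2$, an open state at level 1 has $\mathrm{in}(y)=1<\mathrm{out}(y)$. So in any network with this prior, the only queries with the mixture property are those that reduce to a single table entry.

Theorem 2 leaves one case undecided. We do not know whether a non-sequential query can have the mixture property under a prior with non-integer weights.

## 5 Appendix: Proof of Theorem 2 for sequential queries

Let $\mathcal R$ be the set of rational functions with no finite poles other than 0 and 1. The first step holds for every query. It shows that the components of all the posterior mixtures have the same parameters modulo one.

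**Lemma 2.** If the mixture property holds, there are real $a,b$ such that $f_R\in u^a(1-u)^b\mathcal R$ for all $R\in\mathcal A$.

*Proof.* The space $\mathcal B$ is the sum of the spaces $u^a(1-u)^b\mathcal R$ with $(a,b)\in[0,1)^2$. The sum is direct, because continuation around 0 and around 1 multiplies such a summand by $e^{2\pi ia}$ and $e^{2\pi ib}$. Let $\Pi$ be the projection onto a summand with $\Pi f_1\neq0$. It commutes with differentiation.

Define a linear functional on polynomials in $(p,u)$ by
$$\Lambda(Ru^j)=\int_0^1u^j\,\Pi f_R\,du.$$
If $R$ is a monomial in the $p_x$, then $f_R$ is a nonnegative combination of beta densities, so $0\le\Pi f_R\le f_R$. Thus $0\le\Lambda(G)\le\mathcal E\,G(p,q)$ whenever $G$ is a product of factors $p_x$, $u$ and $1-u$.

A polynomial that is positive on a compact polytope is a nonnegative combination of products of the affine functions defining the polytope (Handelman, 1988). The inequalities therefore hold for all polynomials positive on the product of the probability simplex and $[0,1]$. So $\Lambda$ is integration against a measure dominated by the law of $(p,q)$. Hence there is a measurable $\phi(\theta)\in[0,1]$ such that

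$$\int_0^1g\,\Pi f_R\,du=\mathcal E\{\phi R\,g(q)\}\qquad(R\in\mathcal A,\ g\text{ continuous}).\tag{6}$$

We show that $\phi$ is constant. Let $\partial$ be differentiation in a direction that increases one entry and decreases another in the same row. Let $U_0$ be the product of the probabilities of all prefixes, including full configurations. Every $\theta_z$ divides $U_0$, and $U_0\theta_z\in\mathcal A$. So a polynomial in $\theta$ of degree at most $k$ lies in $\mathcal A$ after multiplication by $U_0^k$.

Put $U=P_e^2U_0^k$. For large $k$, the functions $U\partial q$, $U\partial p_x$ and $\partial(U\pi)/\pi$ all lie in $\mathcal A$. (The last is $U_0^{k-1}$ times a polynomial whose degree is bounded in $k$.) Also $U\pi$ vanishes on the boundary. For $R\in\mathcal A$ and $g\in C_c^\infty(0,1)$ we thus have

$$\partial\{U\pi R\,g(q)\}=\pi\{R_1g(q)+R_2g'(q)\},$$

where $R_1,R_2\in\mathcal A$ do not depend on $g$. The left side integrates to zero, so $f_{R_1}=f_{R_2}'$. Applying $\Pi$ and using (6) gives

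$$\int\phi\ \partial\{U\pi R\,g(q)\}\,d\theta=0.$$

Let $\chi$ be smooth with compact support in the interior of the parameter set. Since $\theta$ is a smooth function of $p$ when all $p_x>0$, we can write $\chi=G(p)$ with $G$ smooth. Approximate $G$ in $C^1$ by polynomials, and take $g=1$ on $q(\operatorname{supp}\chi)$. This gives $\int\phi\,\partial(U\pi\chi)\,d\theta=0$.

Since $U\pi$ is smooth and positive in the interior, all weak derivatives $\partial\phi$ vanish. So $\phi$ is almost everywhere a constant $c$. By (6), $\Pi f_R=cf_R$ for all $R$, and $c\ne0$ because $\Pi f_1\ne0$. ∎

Now let a sequential query have the mixture property.

**Step 1: reversing the walk.** We use the change of variables behind Sabot's (2011) time reversal lemma. For an arrow $z$ from $y$ to $y'$, put $w_z=w_y\theta_z$ and $\omega_z=w_z/w_{y'}$. The $\omega_z$ are the transition probabilities of the reversed walk.

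The positive unit flows $(w_z)$ are parametrized both by the $\theta_z$ and by the $\omega_z$ together with the sink probabilities. Both parametrizations are triangular. Up to constants, their Jacobians are $\prod w_y^{d^+_y-1}$ over open states and $\prod w_y^{d^-_y-1}$ over sinks and non-root open states. Here $d_y^+$ and $d_y^-$ count outgoing and incoming arrows. The density in the reversed coordinates is therefore proportional to

$$\prod_z\omega_z^{\alpha_z-1}\prod_kw_k^{a_k-1}\prod_yw_y^{\Delta_y}.$$

Write $w_1=\rho u$, $w_0=\rho(1-u)$ and $w_*=1-\rho$, with $\rho=1$ if sink $*$ is absent. Then $u=q$. Put $\eta=(\omega,\rho)$. If $r_k(y)$ is the probability that the reversed walk from sink $k$ visits $y$, then $w_y=\sum_kw_kr_k(y)$. So $w_y=w_y(u,\eta)$ is affine in $u$. The joint law of $(q,\eta)$ is

$$u^{a_1-1}(1-u)^{a_0-1}\psi(u,\eta)\,du\,\nu(d\eta),\qquad\psi(u,\eta)=\prod_yw_y(u,\eta)^{\Delta_y},\tag{7}$$

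where $\nu$ is a finite measure with full support.

**Step 2: removing the integral over $\eta$.** The probability of a path from the root to sink 1, 0 or $*$ is $u$, $1-u$ or $1$ times a bounded continuous function of $\eta$. These functions together determine $\eta$. Let $F$ range over the monomials in them, and put

$$\psi_F(u)=\int F(\eta)\psi(u,\eta)\,\nu(d\eta).$$

A path probability becomes a prefix probability when multiplied by suitable entries of irrelevant tables. Those entries are independent of the walk. Lemma 2 and (7) therefore give $\psi_F\in u^c(1-u)^d\mathcal R$, with $c,d$ independent of $F$.

For complex $u$ with $0<\operatorname{Re}u<1$, the function $w_y(u,\eta)$ has positive real part, and

$$2\min(\operatorname{Re}u,\,1-\operatorname{Re}u)\le\frac{|w_y(u,\eta)|}{w_y(\frac12,\eta)}\le2\max(|u|,|1-u|).$$

By Fubini's theorem and these bounds, $\psi(\frac12,\cdot)$ is $\nu$-integrable. Put $D=\sum|\Delta_y|$. It follows that $\psi_F$ is holomorphic in the strip. It is $O(\{u(1-u)\}^{-D})$ on $(0,1)$, and it is $O(|u|^D)$ on the line $\operatorname{Re}u=\frac12$.

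The poles of the rational factor of $\psi_F$ at $0$, $1$ and $\infty$ thus have orders bounded independently of $F$. So all the $\psi_F$ lie in one finite-dimensional space $\mathcal T\subset u^c(1-u)^d\mathcal R$.

Let $\ell$ be a finite linear combination of point evaluations that vanishes on $\mathcal T$. The finite signed measure $\ell(\psi(\cdot,\eta))\,\nu(d\eta)$ annihilates every $F$, so it is zero by the Weierstrass theorem. By continuity, $\ell(\psi(\cdot,\eta))=0$ for all $\eta$. As this holds for every such $\ell$,

$$\psi(\cdot,\eta)\in u^c(1-u)^d\mathcal R\quad\text{for every }\eta.\tag{8}$$

**Step 3: separating the factors.** Let $b_k(y)$ be the probability that the forward walk from $y$ ends in sink $k$, so that $w_kr_k(y)=w_yb_k(y)$. If $(q,\eta)$ are the coordinates of $\theta$, then

$$\frac{w_y(u,\eta)}{w_y(q,\eta)}=b_1(y)\frac uq+b_0(y)\frac{1-u}{1-q}+b_*(y).$$

An open state can reach either sink $*$ or both of the other sinks. So this function does not vanish at $u=0$ or $u=1$. Its slope is $\sigma(y)/\{q(1-q)\}$, where

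$$\sigma(y)=(1-q)b_1(y)-q\,b_0(y).$$

We claim that, for non-root open states, the $\sigma(y)$ are distinct nonzero rational functions of $\theta$.

First, $q$ depends on the root row. To see this, take two assignments to $K$ that differ in every variable, one of them agreeing with $h$. Since each $S_i$ with $i\ge1$ is nonempty, they give paths to sinks 1 and 0 that share only the root. When all probability is placed on these two paths, $q$ equals an entry of the root row.

Second, the vector functions $b(y)$ are distinct for distinct open states and sinks. This follows by backward induction on the level. An open state $y$ has arrows to at least two different places, so $b(y)$ depends on the row of $y$. For other states at the same or later levels, $b$ does not depend on that row.

Since $b(y)$ does not involve the root row while $q$ does, an identity $\sigma(y)\equiv\sigma(y')$ would force $b(y)\equiv b(y')$. Similarly $\sigma(y)\equiv0$ would force $b_0(y)\equiv b_1(y)\equiv0$. Both are impossible, which proves the claim.

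For some $\eta$, therefore, the factors $w_y(\cdot,\eta)$ in (7) have distinct finite zeros $u_y\notin\{0,1\}$. Take logarithmic derivatives in (8). The residue at $u_y$ shows that $\Delta_y$ is the order at $u_y$ of a member of $\mathcal R$. So $\Delta_y$ is a nonnegative integer.

**Step 4: nesting.** Suppose that an evidence variable lies in $\mathrm{fa}(V_i)$ but not in $\mathrm{pa}(V_{i+1})$. Take an open state $y$ at level $i$, and a case that agrees with $y$ and disagrees with $e$ in that variable only. This case raises $\mathrm{out}(y)$ but not $\mathrm{in}(y)$. Enough copies of it make $\Delta_y$ negative, which contradicts Step 3 applied to the posterior. So (4) holds. ∎

## 6 Appendix: Proof of Theorem 2 for integer priors

Assume throughout that the weights are integers and the mixture property holds. We must prove (3). The method is to transfer (1) to networks in which most rows are deterministic. Shifting exponents by integration by parts is a standard device for Euler integrals (see Berkesch et al., 2014). The point here is to do it while staying within $\mathcal A$.

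A *face* is specified by a nonempty set of allowed entries in each row, the other entries being set to zero. A row and its allowed entries are called *random* if the row has more than one allowed entry. The configurations of a face are those using only allowed entries.

Let $\Phi$ be a face with a configuration agreeing with $e$, and let $d\theta$ be Lebesgue measure on it. A polynomial $W$ is *tame* on $\Phi$ if there is $f\in\mathcal B$ with
$$\int_\Phi g(q)W\,d\theta=\int_0^1gf\,du\quad\text{for all }g\in C_c^\infty(0,1).$$

**Lemma 3.** Let $\Psi$ be a face with a configuration agreeing with $e$. Suppose that each of its random rows is used by one of its configurations. Then there are a monomial $D$ in the allowed entries and an integer $N\ge0$ such that $DP_e^NR$ is tame on $\Psi$ for all $R\in\mathcal A$.

*Proof.* On the full parameter set the conclusion is (1), with $D=\prod\theta_z^{\alpha_z-1}$ and $N=0$. Delete the entries not allowed in $\Psi$ one at a time, working from the last table to the first. We show that the conclusion survives each deletion.

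Let $\Phi$ be the current face, $t$ the entry to be deleted, and $\Phi'$ the face $t=0$. Choose $t'$ in the same row and allowed in $\Psi$. Let $\partial$ increase $t$ and decrease $t'$. All identities below hold on $\Phi$.

For each random row $r$ of $\Psi$ in a later table, choose a configuration of $\Psi$ that uses $r$. Let $M_r$ be the probability of its prefix ending just before that table. Then $M_r\in\mathcal A$, and $M_r\theta_z\in\mathcal A$ for each entry $z$ of $r$. The monomial $M=\prod M_r$ does not contain $t$.

The derivation $Mt'\partial$ maps $\mathcal A$ into itself. Indeed, if $\partial p_x\ne0$, then $t'\partial p_x$ is, up to sign, the probability of a prefix ending with $t'$ times entries of later tables. Each of these entries either equals 1 or is absorbed by its own factor $M_r$.

Put $L=Mt'P_e^2$, so that $L\partial q\in\mathcal A$. Write the current monomial as $t^{a-1}D_0$ with $D_0$ free of $t$, and put $W_j=D_0P_e^NL^j$. The product $LW_j$ has the form $(t')^kP_e^n$ times a monomial free of $t$ and $t'$. Hence, for $R\in\mathcal A$, we have $\partial(LW_jR)=W_jR_1$, where

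$$R_1=-kMP_e^2R+nP_eR\,Mt'\partial P_e+P_e^2\,Mt'\partial R\in\mathcal A.$$

With $R_2=RL\partial q\in\mathcal A$ and $b=a-1-j$, it follows that

$$\partial\{g(q)t^bW_{j+1}R\}=b\,g(q)t^{b-1}W_{j+1}R+t^bW_j\{g(q)R_1+g'(q)R_2\}.\tag{9}$$

Suppose that every member of $t^bW_j\mathcal A$ is tame on $\Phi$, as is the case for $j=0$. Since $\mathcal B$ is closed under differentiation, the last term of (9) integrates to $\int gf\,du$ for some $f\in\mathcal B$.

Integrate (9) along the segments from $t=0$ to $t'=0$. The expression being differentiated tends to zero at $t'=0$, because $t'$ divides $L$. If $b\ge1$ it also vanishes at $t=0$, so $t^{b-1}W_{j+1}R$ is tame on $\Phi$. We may therefore continue until $b=0$. The left side then integrates to a nonzero multiple of $\int_{\Phi'}g(q)W_aR\,d\theta$. So $W_aR$ is tame on $\Phi'$, and $W_a$ has the required form. ∎

**Lemma 4.** No face has all of the following properties.

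- (i) It has exactly one configuration $x^1$ of type 1. Let $T$ be the set of random entries that $x^1$ uses.
- (ii) It has a configuration $x^0$ of type 0 that uses no entry of $T$.
- (iii) Each entry of $T$ is used by one of its configurations that does not use all of $T$.

*Proof.* Suppose that $\Psi$ is such a face. Rows that no configuration uses may be made deterministic, so Lemma 3 applies. The set $T$ is nonempty because $x^0\ne x^1$. On $\Psi$ we have $P_1=\prod_{z\in T}\theta_z$.

Let $R$ be a monomial in the probabilities of configurations of $\Psi$. Then $DP_1^NR=q^NDP_e^NR$ is tame. It is also proportional to a Dirichlet density on $\Psi$ with positive integer weights $\beta_z$. Under this density, $q$ has a density $f\in\mathcal B$.

We can choose $R$ so that $\lambda=\min_{z\in T}\beta_z$ is attained at least twice. If it is attained only at $z$, take the configuration provided for $z$ by (iii) and multiply repeatedly by its probability. The weights in $T$ that it uses rise by one each time, while the others stay fixed. Stop when $\beta_z$ reaches the smallest fixed weight.

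Now $P_1\le q\le P_1/p_{x^0}$. The first inequality shows that $\mathcal E\,q^{-s}<\infty$ for $0<s<\lambda$. A nonzero member of $\mathcal B$ satisfies $f(u)\sim Cu^{\mu-1}$ as $u\to0$, for some $\mu$ and some $C\ne0$. So $\mu\ge\lambda$, and
$$\mathcal E\,q^{-s}=O\{(\lambda-s)^{-1}\}\quad\text{as }s\uparrow\lambda.$$

On the other hand, the second inequality, (ii) and the Dirichlet moment formula give

$$\mathcal E\,q^{-s}\ge\mathcal E\,(p_{x^0}/P_1)^s=C(s)\prod_{z\in T}\Gamma(\beta_z-s),$$

where $C$ is continuous and positive on $[0,\lambda]$. This grows at least as fast as $(\lambda-s)^{-2}$, a contradiction. ∎

The following purely graphical lemma completes the proof.

**Lemma 5.** If (3) fails, some face has properties (i)–(iii).

*Proof.* Name two values of each variable 0 and 1, where 1 is the value given by $h$ or $e$ when there is one. We specify a face by giving the allowed values of each variable as a function of its parents. *Free* means that both 0 and 1 are allowed. A variable for which no rule is given is constant at 1. A *source* is a variable of $K$ with no parent in $K$.

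*Case 1: there are at least two sources.* Choose a source $A$ with a directed path $\Gamma$ in $K$ from $A$ to $H$. Let $K_A$ be the set reachable from $A$ by directed paths in $K$, including $A$. Then $K_A\ne K$. We choose $B\in K\setminus K_A$, make $A$ and $B$ free, and make all other variables deterministic.

If $H\not\subseteq K_A$, take $B\in H\setminus K_A$ and copy $A$ along $\Gamma$.

Otherwise, by the definition of $K$, the family of some relevant variable $C$ meets both $K_A$ and $K\setminus K_A$. Then $C$ has parents $A'\in K_A$ and $B\in K\setminus K_A$. Indeed, if $C\in K$, then $C$ must lie in $K_A\setminus\{A\}$ and so has a parent in $K_A$. Copy $A$ along a directed path in $K$ to $A'$, and proceed as follows.

- If there is a directed path in $K$ from $C$ to $H$, set $C=A'B$ and copy $C$ along that path.
- If not, there is a directed path from $C$ to an evidence variable, possibly of length zero, whose other variables lie in $K$. It avoids $\Gamma$. Set $C=1-A'(1-B)$, copy $C$ along this path, and copy $A$ along $\Gamma$.

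Each construction has four configurations, indexed by $(A,B)$. The parents of $A$ and of $B$ are constant, by acyclicity and because $B$ has no parent in $K_A$. Only $(1,1)$ has type 1, and $(0,0)$ has type 0. This gives (i) and (ii). The other two configurations give (iii).

*Case 2: $V_1$ is the only source.* Let $i$ be the largest index at which (3) fails. Put $B=V_{i+1}$ and choose $A\in S_i\setminus\mathrm{pa}(B)$. For each variable of $K$ among $V_2,\dots,V_i$, select one parent in $K$. This defines a tree rooted at $V_1$. Use the following rules.

- $V_1$ and $B$ are free.
- Variables strictly between $V_1$ and $A$ on the tree path copy their tree parents.
- If $A\neq V_1$, then $A$ is 0 when its tree parent is 0, and is free otherwise.
- Every other tree variable is 1 when its tree parent is 1, and is free otherwise.
- For $j>i+1$, the parents of $V_j$ in $K$ are exactly $S_{j-1}$. If $V_j\in K$, it is their product. If $V_j\in E$, it is 1 exactly when they are all equal.

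Consider a configuration agreeing with $e$. For $j>i+1$, a zero in $S_{j-1}$ forces a zero in $S_j$. If $V_j\in K$, that zero is $V_j$ itself. If $V_j\in E$, then all of $S_{j-1}$ is zero, and $\emptyset\ne S_j\subseteq S_{j-1}$.

Since $S_m=H$, a configuration of type 1 equals 1 throughout $S_{i+1}$. Now $A\in S_{i+1}$ and $B\in S_{i+1}\cup E$, so $A=B=1$. The rules then force $V_1=1$, and hence every variable is 1. This proves (i). The set $T$ has one entry in each of the tables of $V_1$, $A$ and $B$.

The configuration that is 0 on $K$ and 1 elsewhere is allowed and has type 0. It avoids $T$, because every relevant family meets $K$. This proves (ii).

For (iii), take first a configuration with $B=0$ and all earlier variables equal to 1. It uses every entry of $T$ except that of $B$. Next take one with $A=0$ and all other variables up to and including $B$ equal to 1, which the rules allow. It omits the entry of $A$. It uses the entry of $B$, because $A\notin\mathrm{pa}(B)$. ∎
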